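# How Deep Can Trust Go? A Sharp Threshold for Fair Crowd Rewards on Binary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gold standard tasks let a requester pay crowd workers for their accuracy. Transitive mechanisms aim to do the same with a constant amount of gold. We determine when this is possible with finite batches. We consider binary tasks with a uniform prior, and workers who use uniform strategies and answer independently given the ground truth. Each worker solves at most $m$ tasks, each task is shown to at most $r$ workers, and rewards are bounded. Fix $0<q<1$ and consider the crowds whose mean squared accuracy score is at least $q$. These may contain workers who guess or invert their answers.

If $(m-1)(r-1)q>1$, a mechanism that is exactly fair on every crowd needs only a constant expected number of gold tasks on these crowds. If $(m-1)(r-1)q\le1$, every fair mechanism, however adaptive, needs linearly many on one of them. If the task assignment is fixed in advance, the linear lower bound holds whenever $(m-1)(r-1)q^2\le1$. Our mechanism locates the fundamental limit, but its constants are far too large for deployment.

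## 1 Introduction

A requester who checks every worker against gold tasks can pay each of them for her accuracy. Such rewards are fair, and they make honest effort a dominant strategy. However, the amount of gold grows with the crowd. Goel and Faltings (2019) proposed to check only a few workers and pass trust from worker to worker through shared tasks. Their Deep Bayesian Trust mechanism can use any informative worker as a link, even one who inverts her answers. Their simulations mix truthful, inverting and guessing workers in equal proportions, so the average answer says nothing about the truth.

Their analysis lets the number of shared tasks tend to infinity. With finite batches, every link adds noise. Showing the same tasks to everyone would avoid this, but heavily reused tasks leak (Checco, Bates, and Demartini 2018). This leaves a basic question: *with bounded batches and bounded reuse, when can a constant amount of gold support an arbitrarily large crowd?*

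We answer it for binary tasks with a uniform prior, uniform strategies, conditionally independent answers and bounded rewards. Let $m$ bound the batch size and $r$ the number of workers per task. The *quality* of a crowd is the mean square of the workers' accuracy scores. For $0<q<1$, our contributions are the following.

- **Above the threshold.** If $(m-1)(r-1)q>1$, we construct a mechanism that is exactly fair for every strategy profile. Its expected gold cost is constant on every crowd of quality at least $q$.
- **At and below the threshold.** If $(m-1)(r-1)q\le1$, every fair mechanism needs linear gold on some crowd of quality $q$. So does every mechanism that penalizes inverted answers by a fixed margin.
- **Adaptivity moves the threshold.** If the assignment does not depend on the answers, the same lower bound holds whenever $(m-1)(r-1)q^2\le1$.

For example, take workers who are 60% accurate and may invert their answers ($q=0.04$), with three workers per task. Constant gold is possible exactly when $m\ge14$. With a fixed assignment it is impossible for every $m\le313$.

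## 2 Related Work

Spot checking each worker with constant probability gives dominant incentives at a linear cost in gold (Gao, Wright, and Leyton-Brown 2016). The hierarchy of de Alfaro et al. (2016) needs constant supervision, but its guarantee is an equilibrium and workers must know their level. Without gold, the mechanism of Kong (2020) is dominantly truthful with finitely many tasks, but it pays permuted answers as much as true ones. Surrogate scoring rules (Liu, Wang, and Chen 2018) estimate accuracy from a random peer. They need that peer to be informative on average, which fails on the crowds above.

The quality parameter is due to Karger, Oh, and Shah (2014). Their inference algorithm on random assignments has a transition at $(m-1)(r-1)q^2=1$, a Kesten–Stigum condition. They also show that adaptivity does not improve the order of the labeling budget. We find that, when reuse is capped, adaptivity changes the threshold for fair rewards. It becomes the uniqueness threshold of the Ising model on a tree. Adaptive sampling is also known to help in community detection under a cap on the total number of samples (Yun and Proutiere 2014).

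We borrow several tools. The adaptive lower bound uses the recursion of Weitz (2006), with the zero-field comparison of Berger et al. (2005). The non-adaptive bound uses information percolation (Polyanskiy and Wu 2018; Abbe and Boix-Adserà 2018). Our blocks resemble the gadgets with free ports of Sly (2010). Cancelling a worker's bias with an unrelated task follows Dasgupta and Ghosh (2013). Bernoulli factories were used for exact incentives by Dughmi et al. (2017).

## 3 Model

There are $n$ workers and an unlimited supply of tasks. The ground truths $G_u\in\{\pm1\}$ are independent and uniform. A task is *fresh* if the mechanism has not touched it.

We use the strategies of Goel and Faltings. Worker $i$ may pay a cost $C^E$ to observe her batch through a stochastic proficiency matrix $A_i$, and then report through a stochastic matrix $S_i$. Alternatively, she may answer from a fixed distribution at no cost. Her strategy is *uniform*: it is the same on all her tasks. She chooses it without knowing her role or her position in the order of calls.

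Given the ground truths, all answers are independent. Those of worker $i$ follow her trustworthiness matrix

$$T_i[g,y]=\tfrac12\big(1+y(\theta_i g+\phi_i)\big),\qquad |\theta_i|+|\phi_i|\le1 .$$

Here $\theta_i=\operatorname{tr}T_i-1=\det T_i$ is her *accuracy score*, the reward proposed by Goel and Faltings, and $\phi_i$ is her bias.

**Definition 1 (Quality).** The quality of a profile is $\bar q=\frac1n\sum_i\theta_i^2$.

**Definition 2 (Mechanism).** An $(m,r)$-mechanism, with $m,r\ge2$, calls each worker at most once and gives her at most $m$ distinct tasks. No task goes to more than $r$ workers. At any time it may ask an oracle for the ground truth of any task. Its choices may depend on private coins and on everything observed so far. It halts almost surely and pays $\pi_i$ to worker $i$. It is *$\Pi$-bounded* if $|\pi_i|\le\Pi$ always. Its *gold cost* is the number of distinct tasks sent to the oracle.

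**Definition 3 (Fairness).** A mechanism is fair if $\mathbb E\pi_i=\theta_i$ for every worker and every profile.

**Proposition 1.** *Let $\alpha_i=\det A_i>0$ and $\beta>C^E/\alpha_i$. If the payments of a fair mechanism are multiplied by $\beta$, then honest effort is strictly dominant for worker $i$ among uniform strategies.*

Indeed, honest effort has utility $\beta\alpha_i-C^E>0$, and no effort has utility $0$. Effort with $S_i\ne I$ gives $\theta_i=\alpha_i\det S_i<\alpha_i$. A fair mechanism therefore has the dominant uniform strategy incentive compatibility (DUSIC) sought by Goel and Faltings.

## 4 Building Trust from Finite Batches

This section produces, without gold, many tasks whose labels are correlated with the truth up to one unknown sign. All proofs are in the supplementary material below.

**Definition 4 (Block).** A block is a set of tasks $u$, each answered at most $r-1$ times and each carrying a label $b_u\in\{\pm1\}$. Its *signal* $M$ is the average of $b_uG_u$ over the block.

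The main idea is to guess the labels and keep only experiments in which no worker conflicts with the guess. Informally, noise in a fixed assignment lets each answer transmit a factor $\theta^2$. Once conflicts are discarded, each answer transmits a factor $\theta$. Passing from one task to the next takes two answers, so $q^2$ becomes $q$.

A *trial* has parameters $N,\eta,\kappa$. It arranges $mN$ fresh tasks in $m$ columns of $N$ and gives them independent uniform labels. It then runs $r$ rounds of $N$ steps, with all tasks *open* at the start of each round. In each step, a new worker receives one uniformly random open task from each column, and these tasks close. She *matches* if her answers all equal the labels or all differ from them.

Time $j$ is the moment after $j$ steps, after reopening if a new round begins. Let $\mathcal A_j$ be the event that both of the following hold:

- the first $j$ workers match;
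- at all times up to $j$, the open labels of each column sum to at most $\eta N$ in absolute value.

A time $j<rN$ is *early* if at least $\kappa N$ tasks per column are open.

The *block procedure* with size parameter $k$ tosses a fair coin.

- **Heads.** Choose a uniformly random early time $j$. Run independent trials for $j$ steps until $\mathcal A_j$ occurs, at most $2^{(m-1)rN}$ times. Return the open tasks of the first column with their labels. If all trials fail, return $k$ fresh tasks labeled $+1$.
- **Tails.** Give $m$ fresh tasks to each of $k$ workers. Return each worker's first task, labeled by the product of her first two answers.

**Lemma 1.** *Let $(m-1)(r-1)q_1>1$ with $q_1\le1$. There are $c,\eta,\kappa\in(0,1)$ such that, for every $k$, a suitable $N$ gives the following. The block procedure calls at most a constant number $D$ of workers and returns at least $k$ tasks. If the workers' parameters are drawn independently from any law $\nu$ with $\mathbb E_\nu\theta^2\ge q_1$, then $\mathbb E|M|\ge c$.*

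Since $c$ does not depend on $k$, a block can be compared with many others. To *probe* a block, choose one of its unused tasks $u$ uniformly and mark it used. With probability $1/2$, return $u$ with weight $b_u$. Otherwise return a fresh task with weight $-b_u$.

A *link* chooses two of $L$ blocks, $g$ and $g'$, independently and uniformly. It gives one probe of each to a new worker. Its value $Z$ is the product of the two weights and her two answers. If $g=g'$, or if either block has no unused task, it does nothing and $Z=0$.

The *pool procedure* builds $L$ blocks and makes $dL$ links $e=(g_e,g'_e)$. It then finds $\hat x\in\{\pm1\}^L$ maximizing

$$\Phi(x)=\frac1{dL}\sum_e x_{g_e}x_{g'_e}Z_e .$$

From each block $g$ it takes one uniformly random unused task $u$ and relabels it $\hat x_gb_u$. If none is left, it takes a fresh task labeled $+1$. These $L$ tasks form a block, the *pool*, whose signal we call $\mu$.

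**Lemma 2.** *Let $(m-1)(r-1)q>1$. There are constants $k,d,\rho,\mu_0>0$ with the following property for large $n$ and $L=\lfloor\rho n\rfloor$. Order the workers uniformly at random, set aside the first $L$, and run the pool procedure on the rest. The procedure never runs out of workers. If $\bar q\ge q$, then $|\mu|\ge\mu_0$ with probability $1-e^{-\Omega(n)}$, uniformly over such profiles.*

## 5 The Threshold Mechanism

Gold is now needed only to calibrate the single number $\mu$.

**Lemma 3.** *For every $\mu_0\in(0,1)$ and all large $n$, there is an audit that queries only pool tasks. It may raise an alarm, and it outputs $W$ and $V$ such that:*

1. *$|W|\le8/\mu_0$ and $0\le V\le2$, with $V=0$ unless the alarm is raised;*
2. *$\mu\,\mathbb EW+\mathbb EV=1$ for every pool;*
3. *if $|\mu|\ge\mu_0$, the alarm has probability $e^{-\Omega(n)}$, and the expected number of queries made before any alarm is $O(1)$.*

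> **Mechanism 1: The Threshold Mechanism**
>
> 1. Order the workers uniformly at random. The first $L$ are the *examinees*.
> 2. Build the pool using the other workers.
> 3. Match the examinees to the pool tasks by a uniformly random bijection. Give examinee $i$ her pool task $u$, whose label is $b_u$, and a fresh task $u'$.
> 4. Run the audit. On an alarm, also query every task $u'$.
> 5. Pay examinee $i$
> $$\pi_i=\frac nL\Big(W\,b_u\,(Y_{iu}-Y_{iu'})+V\,G_{u'}Y_{iu'}\Big),$$
> where $Y$ denotes her answers. Pay everyone else $0$.

Uncalled workers and unused places in batches can be given fresh tasks. Adding a constant makes all payments nonnegative. For the finitely many $n$ too small for the lemmas, give each worker one fresh gold task and pay $GY$.

## 6 Analysis

**Theorem 1.** *Let $q\in(0,1]$ and $(m-1)(r-1)q>1$. There are $\Pi$ and $B$, depending only on $m,r,q$, such that for every $n$ Mechanism 1 is a fair, $\Pi$-bounded $(m,r)$-mechanism. Its expected gold cost is at most $B$ on every profile with $\bar q\ge q$.*

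Fairness, and hence Proposition 1, holds even when the quality is below $q$. Only the gold cost depends on the quality.

For the converse, call a profile *$q$-signed* if $\phi_i=0$ and $\theta_i=\sigma_i\sqrt q$ for all $i$, where $\sigma_i\in\{\pm1\}$. In such a profile, equally able workers either tell the truth or invert their answers. A mechanism has *margin* $\Delta$ if, on these profiles, changing any one $\sigma_i$ from $-1$ to $+1$ raises $\mathbb E\pi_i$ by at least $\Delta$. A fair mechanism has margin $2\sqrt q$.

**Theorem 2.** *Let $0<q<1$ and $(m-1)(r-1)q\le1$. For all $\Delta,\Pi>0$ there is $c'>0$ such that every $\Pi$-bounded $(m,r)$-mechanism with margin $\Delta$ has expected gold cost at least $c'n$ on some $q$-signed profile. Strictly below the threshold one can take*

$$c'=\frac{\Delta\,\big(1-(m-1)(r-1)q\big)}{2\,\Pi\,r\operatorname{artanh}\sqrt q}.$$

One gold task per worker always suffices for fairness, so there is no intermediate regime.

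**Corollary 1.** *Fix $0<q<1$. For uniformly bounded fair $(m,r)$-mechanisms, the best possible worst-case expected gold cost over profiles with $\bar q\ge q$ is $O(1)$ if $(m-1)(r-1)q>1$. Otherwise it is $\Theta(n)$.*

**Theorem 3.** *Let $0<q<1$ and $(m-1)(r-1)q^2\le1$. For all $\Delta,\Pi>0$, the linear lower bound of Theorem 2 holds, with some $c'>0$, for mechanisms that draw their task assignment before making any observation. Their oracle queries may still be adaptive.*

### Limitations

The mechanism must know $q$, keep roles secret and query tasks after they are answered. Its constants are enormous, and we make no claim that $\hat x$ can be computed efficiently. The lower bounds are worst-case over crowds of a given quality, and particular crowds can be easier. They also need a fixed margin, so they do not cover mechanisms in which truth beats inversion by a vanishing amount. Collusion through shared task features is outside the model.

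## 7 Conclusions

In the binary model, one number decides whether constant gold can support fair, bounded rewards for all crowds of quality $q$: the product $(m-1)(r-1)q$. Reaching this threshold requires adaptive assignment. The exact threshold for larger answer spaces, and the smallest possible rewards just above it, remain open.

## Supplementary Material

### Proof of Lemma 1

Set

$$\xi=(m-1)(r-1)q_1-1,\quad t=\frac{\xi}{4rm^2}\le\frac1{4m},\quad c_1=\frac{\xi t^2}4,\quad \kappa=\frac{c_1}{2^{m+1}r},\quad \eta=\kappa^2,\quad c=\frac{\kappa^2}2 .$$

We will take $N\ge k/\kappa$. Open tasks have been answered at most $r-1$ times, so the output is a block of at least $k$ tasks. At most $D=\max\{k,\,rN2^{(m-1)rN}\}$ workers are called.

Let $\gamma=\mathbb E_\nu[\theta\phi]$. On tails, $\mathbb EM=\mathbb E[G_1Y_1Y_2]=\gamma$. This proves the lemma if $|\gamma|>\eta$. Assume from now on that $|\gamma|\le\eta$.

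**Step 1: trials survive unusually often.** We show that, for all $N$ above a bound depending only on $m,r,q_1$,

$$\Pr(\mathcal A_{rN})\ge2^{-(m-1)rN}e^{c_1N}.\tag{1}$$

Put $s_u=b_uG_u$. The *states* $(s_u,b_u)$ are independent and uniform on four values. For $\sigma=\pm1$, a worker answers $\sigma b_u$ with probability $\frac12(1+\sigma(\theta s_u+\phi b_u))$. For a tuple $\omega=(s_\ell,b_\ell)_{\ell\le m}$ of states and a uniform sign $\sigma$, define

$$Q_0(\omega)=4^{-m}\,\mathbb E_{\nu,\sigma}\prod_{\ell=1}^m\big(1+\sigma(\theta s_\ell+\phi b_\ell)\big).$$

This is a probability distribution. A worker whose tasks have states $\omega$ matches with probability $2^{1-m}4^mQ_0(\omega)$.

Let $S=\sum_\ell s_\ell$ and $v=1+(m-1)\mathbb E_\nu\theta^2$. Expanding the product shows that under $Q_0$ each $s_\ell$ and $b_\ell$ has mean zero, and

$$\mathbb E[s_\ell S]=v,\qquad \mathbb E[b_\ell S]=(m-1)\gamma .$$

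Consider the tilted distribution $Q=(1+tS)Q_0$. Under $Q$, each $s_\ell$ has mean $tv$, and each $b_\ell$ has mean of absolute value at most $\eta/4$. For $|x|\le1/2$ we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3$. Hence

$$\mathrm{KL}(Q\|Q_0)\le mvt^2/2+m^3t^3 .$$

Round every mass of $Q$ except a largest one down to a multiple of $1/N$, and add the remainder to that largest mass. Call the result $Q'$. Both $\|Q'-Q\|_1$ and $\mathrm{KL}(Q'\|Q)$ are $O(1/N)$, and $\log(1+tS)$ is bounded. The means and the divergence above therefore change by $O(1/N)$. All error terms here and below are uniform in $\nu$.

Let $w_\ell$ be the probability that the states of column $\ell$ have, as their empirical distribution, the $\ell$-th marginal of $Q'$. Let $J$ be the probability that $N$ independent draws from $Q_0$ have empirical distribution $Q'$. The method of types (Cover and Thomas 2006, Theorem 11.1.4) and Pinsker's inequality give

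$$J\ge e^{-N\,\mathrm{KL}(Q\|Q_0)-o(N)},\qquad w_\ell\le e^{-Nt^2v^2/2+o(N)} .$$

Let $\mathcal E$ be the event that, in every round, all workers match and their $N$ state tuples have empirical distribution $Q'$. The columns have the required marginals with probability $\prod_\ell w_\ell$. Given such states, the rounds are independent. In each round, the sequence of tuples is uniform among the $4^{mN}\prod_\ell w_\ell$ sequences with these marginals. So each round meets the requirement with probability $2^{(1-m)N}J/\prod_\ell w_\ell$, and

$$2^{(m-1)rN}\Pr(\mathcal E)=J^r\prod_\ell w_\ell^{-(r-1)} .$$

Up to $o(1)$, the logarithm of this quantity divided by $N$ is at least

$$\frac{(r-1)mt^2v^2}2-\frac{rmvt^2}2-rm^3t^3=\frac{mvt^2}2\Big((m-1)(r-1)\mathbb E_\nu\theta^2-1\Big)-rm^3t^3\ge\frac{m\xi t^2}4\ge2c_1 .$$

Given $\mathcal E$, the tuples of each round appear in uniformly random order. The open labels of a column are then a sample without replacement from a population whose mean has absolute value at most $\eta/4+o(1)$. By Hoeffding's inequality and a union bound, all their sums stay within $\pm\eta N$ with probability $1-o(1)$. This proves (1).

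**Step 2: survival implies signal.** Let $\bar s_\ell$ and $\bar b_\ell$ be the averages over the open tasks of column $\ell$ at time $j$. Given the past and the ground truths, the next worker matches with probability $2^{1-m}\Lambda_j$, where

$$\Lambda_j=\mathbb E_{\nu,\sigma}\prod_\ell(1+\sigma z_\ell),\qquad z_\ell=\theta\bar s_\ell+\phi\bar b_\ell\in[-1,1].$$

Thus $\Pr(\mathcal A_{j+1}\mid\mathcal A_j)\le2^{1-m}\mathbb E[\Lambda_j\mid\mathcal A_j]$, and (1) gives

$$c_1N\le\sum_{j<rN}\log\mathbb E[\Lambda_j\mid\mathcal A_j].$$

The expansion of $\Lambda_j$ is $1$ plus fewer than $2^{m-1}$ products of the $z_\ell$. Each product is at most $|\bar s_\ell|+|\bar b_\ell|$ for any of its indices $\ell$. Write $e_j=\mathbb E[\,|\bar s_1|\mid\mathcal A_j]$.

At an early time, $|\bar b_\ell|\le\eta/\kappa=\kappa$ on $\mathcal A_j$. By symmetry of the columns, the $j$-th logarithm is then at most $2^{m-1}(e_j+\kappa)$. At each of the at most $r\kappa N$ other times, it is at most $2^{m-1}$. Hence

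$$c_1N\le2^{m-1}\Big(\sum_{j\text{ early}}e_j+2r\kappa N\Big).$$

So $\sum_{j\text{ early}}e_j\ge2r\kappa N$, and the average of $e_j$ over early times is at least $2\kappa$.

By (1), $\Pr(\mathcal A_j)\ge2^{-(m-1)rN}$ for every $j$. On heads, some trial therefore succeeds with probability at least $1/2$, whichever $j$ was chosen. Its signal is $\bar s_1$ conditioned on $\mathcal A_j$. Thus $\mathbb E|M|\ge\frac12\cdot\frac12\cdot2\kappa\ge c$. ∎

### Proof of Lemma 2

Choose $q_1<q$ with $(m-1)(r-1)q_1>1$, and take $c$ from Lemma 1. Set

$$\delta=qc^2/128,\qquad d=\lceil4/\delta^2\rceil,\qquad k=\lceil4d/\delta\rceil .$$

Take $D$ from Lemma 1, and put $\varepsilon=\min\{\delta,q-q_1\}$, $\rho=\varepsilon/(1+D+d)$ and $\mu_0=c/4$. At most $\varepsilon n$ workers are set aside or called. So the mean of $\theta^2$ over the remaining workers always stays within $\varepsilon$ of $\bar q$.

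Assume $\bar q\ge q$. Below, the *past* includes the identities of the workers removed so far and the ground truths of all touched tasks.

**Blocks.** Given the past, the next $D$ workers are a sample without replacement from at least $n/2$ workers. Its law is within total variation distance $D^2/n$ of independent draws from a law with $\mathbb E\theta^2\ge q_1$. Hence the signal $M_g$ of block $g$ satisfies $\mathbb E[|M_g|\mid\text{past}]\ge c-D^2/n$. By Azuma's inequality, with probability $1-e^{-\Omega(n)}$,

$$\frac1L\sum_g|M_g|\ge c/2 .\tag{2}$$

**Links.** Write $\langle x,M\rangle=\frac1L\sum_gx_gM_g$. Let $M'_g$ be the current average of $b_uG_u$ over the unused tasks of block $g$, or $0$ if there are none. After $a$ uses of the block, $|M'_g-M_g|\le2a/k$. There are at most $2dL$ uses in total, so at all times

$$\frac1L\sum_g|M'_g-M_g|\le4d/k\le\delta .\tag{3}$$

Suppose a worker with parameters $(\theta,\phi)$ answers a probe of block $g$. The weight times her answer has conditional mean $\theta M'_g/2$, because the fresh task cancels the bias. Her two probes are conditionally independent. Fix $x$, and let $\tilde q$ be the current mean of $\theta^2$ over the remaining workers. The next term of $\Phi(x)$ has conditional mean

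$$\frac{\tilde q}{4L^2}\sum_{g\ne g'}x_gx_{g'}M'_gM'_{g'} .$$

By (3), for $L\ge1/\delta$ this is within $\frac14(\delta+2\delta+1/L)\le\delta$ of $\frac{\bar q}4\langle x,M\rangle^2$.

The terms lie in $[-1,1]$. By the Azuma–Hoeffding inequality, their average differs from the average of their conditional means by more than $\delta$ with probability at most $2e^{-\delta^2dL/2}\le2e^{-2L}$. A union bound over $x$ shows that, with probability at least $1-2e^{-L}$,

$$\Big|\Phi(x)-\frac{\bar q}4\langle x,M\rangle^2\Big|\le2\delta\quad\text{for all }x .$$

Compare $\hat x$ with the vector of signs of the $M_g$. By (2),

$$\langle\hat x,M\rangle^2\ge c^2/4-16\delta/q=c^2/8 .$$

**Pool.** Given the past, $\mu$ is an average of $L$ independent signs and has mean $\langle\hat x,M'\rangle$. By (3), this mean has absolute value at least $c/\sqrt8-\delta\ge c/3$. Hoeffding's inequality gives $|\mu|\ge c/4$ with probability $1-e^{-\Omega(n)}$. ∎

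### Proof of Lemma 3

Querying a uniformly random pool task $u$ gives a sample $b_uG_u\in\{\pm1\}$ with mean $\mu$. The audit samples with replacement.

We use Theorem 8 of Holtz, Nazarov, and Peres (2011). Let $\alpha>0$ be a non-integer and let $F:[0,1]\to(0,1)$ be in $C^\alpha$. Then a coin with heads probability exactly $F(p)$ can be simulated from fair coins and tosses of a $p$-coin. The number of tosses exceeds $j$ with probability $O(j^{-\alpha/2})$, uniformly in $p\in[0,1]$. For smooth $F$ we take $\alpha=5/2$, so the expected number of tosses is uniformly bounded.

Choose a smooth $\chi:[-1,1]\to[0,1]$ that equals $0$ for $|x|\le\mu_0/4$ and $1$ for $|x|\ge\mu_0/2$. Put $w(x)=\chi(x)/x$, with $w(0)=0$. Apply the theorem to

$$F(p)=\frac12+\frac{\mu_0}{16}\,w(2p-1)\in\Big[\frac14,\frac34\Big].$$

Set $W=8/\mu_0$ on heads and $W=-8/\mu_0$ on tails. Then $\mu\,\mathbb EW=\chi(\mu)$.

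Next, fix $j_0$ with $\sum_{j\ge j_0}2e^{-j\mu_0^2/32}\le1/2$. Draw new samples, and stop at the first $j\in[j_0,n]$ at which their average has absolute value at least $3\mu_0/4$. Raise the alarm if there is no such $j$. The alarm probability $a(\mu)$ is a known function of $\mu$. Hoeffding's inequality gives two facts.

- If $|\mu|\le\mu_0/2$, then $a(\mu)\ge1/2$.
- If $|\mu|\ge\mu_0$, the test fails to stop by time $j\in[j_0,n]$ with probability at most $2e^{-j\mu_0^2/32}$. This proves part 3.

On an alarm, query the whole pool and so learn $\mu$. If $|\mu|<\mu_0/2$, set $V=(1-\chi(\mu))/a(\mu)$. In all other cases set $V=0$. Then $0\le V\le2$ and $\mathbb EV=1-\chi(\mu)$, which proves parts 1 and 2. ∎

### Proof of Theorem 1

Every block task has at most $r-1$ answers and is used at most once more. No worker needs more than $m$ tasks. Payments are at most $(n/L)(16/\mu_0+2)=O(1)$ in absolute value.

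Fix any profile. Condition on the set of examinees, the pool and the pool's ground truths. The task of examinee $i$ is uniform in the pool. With $\bar b$ denoting the average pool label,

$$\mathbb E[b_uY_{iu}]=\theta_i\mu+\phi_i\bar b,\qquad \mathbb E[b_uY_{iu'}]=\phi_i\bar b,\qquad \mathbb E[G_{u'}Y_{iu'}]=\theta_i .$$

Under this conditioning, $W$ and $V$ depend only on the audit's own coins. Her expected payment is therefore

$$\frac nL\,\theta_i\,(\mu\,\mathbb EW+\mathbb EV)=\frac nL\,\theta_i .$$

She is an examinee with probability $L/n$, so $\mathbb E\pi_i=\theta_i$.

At most $2L$ distinct tasks are ever queried. If $\bar q\ge q$, Lemmas 2 and 3 bound the expected gold cost by $O(1)+2Le^{-\Omega(n)}=O(1)$. ∎

### Proof of Theorem 2

Put $\theta=\sqrt q$ and draw the signs $\sigma_i$ independently and uniformly. Let $\Gamma$ be the set of queried tasks. Let $z_i$ be the conditional mean of $\sigma_i$ given the transcript, including the mechanism's coins. The margin gives

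$$\Delta/2\le\mathbb E[\pi_i\sigma_i]=\mathbb E[\pi_iz_i]\le\Pi\,\mathbb E|z_i| .\tag{4}$$

It suffices to show $\mathbb E|\Gamma|\ge c'n$, since some profile then costs at least this average.

Let $\mathcal G$ be the realized bipartite graph of workers and their tasks. The mechanism's choices are functions of its coins and earlier observations, so they contribute no further factor to the likelihood. The posterior of $(\sigma,G)$ is proportional to

$$\prod_{(i,u)\in\mathcal G}(1+\theta\,Y_{iu}\sigma_iG_u),$$

with the values on $\Gamma$ fixed. This is an Ising model.

**A recursion.** For a vertex $v\notin\Gamma$, call $\frac12\log(\Pr(v=+1)/\Pr(v=-1))$ its *log-odds*. Let $\lambda(\mathcal G,v)$ be the supremum of half the difference between its log-odds under two assignments to $\Gamma$. The supremum ranges over these assignments and over positive single-vertex factors, which are the same for both assignments. Set $\lambda=\infty$ on $\Gamma$.

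Let $f(x)=\operatorname{artanh}(\theta\tanh x)$. Its derivative $\theta/(1+(1-\theta^2)\sinh^2x)$ is even and strictly decreasing in $|x|$. Hence

$$|f(x)-f(x')|\le2f(|x-x'|/2),\qquad f(x)<\theta x\ \ (x>0),\qquad f(\infty)=\operatorname{artanh}\theta .$$

Let $v$ have neighbors $u_1,\dots,u_a$, joined by edges with answers $y_1,\dots,y_a$. Consider $\mathcal G-v$ with the extra factor $1+\theta y_\ell x_{u_\ell}$ for $\ell\le j$ and $1-\theta y_\ell x_{u_\ell}$ for $\ell>j$, where $x_u$ is the sign at $u$. Call its partition function $Z_j$.

Apart from its own factor, the log-odds of $v$ is $\frac12\sum_j\log(Z_j/Z_{j-1})$. The $j$-th term equals $y_jf(o_j)$, where $o_j$ is the log-odds of $u_j$ in this model with the $j$-th extra factor omitted. The extra factors do not depend on the assignment to $\Gamma$. Therefore

$$\lambda(\mathcal G,v)\le\sum_{u\sim v}f\big(\lambda(\mathcal G-v,u)\big).\tag{5}$$

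In the actual posterior, negating all values on $\Gamma$ negates every log-odds. So $|z_i|\le\lambda(\mathcal G,i)$.

**Below the threshold.** Unroll (5) using $f(x)\le\theta x$. This bounds $\lambda(\mathcal G,i)$ by a sum over self-avoiding paths from $i$ to $\Gamma$, in which a path of length $2j+1$ contributes $q^j\operatorname{artanh}\theta$. At most $r((m-1)(r-1))^j$ such paths end at a given task. Hence

$$\sum_i|z_i|\le\frac{|\Gamma|\,r\operatorname{artanh}\theta}{1-(m-1)(r-1)q}.$$

Together with (4), this gives the stated constant.

**At the threshold.** Let $x_0=\infty$ and $x_{h+1}=(r-1)f((m-1)f(x_h))$. This map is increasing, continuous and bounded. It is strictly below the identity on $(0,\infty)$, so $x_h\to0$.

Each application of (5) removes one neighbor of the next vertex. By induction, a task with at most $r-1$ neighbors and distance at least $2h$ from $\Gamma$ has $\lambda\le x_h$. A worker at distance more than $2h$ therefore has $|z_i|\le mf(x_h)$. At most $(mr)^h|\Gamma|$ workers are closer.

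Choose $h$ with $mf(x_h)\le\Delta/(4\Pi)$. Summing (4) over the workers gives $\mathbb E|\Gamma|\ge n\Delta/(4\Pi(mr)^h)$. ∎

### Proof of Theorem 3

Use the same random signs, and condition on the mechanism's coins. The graph $\mathcal G$ is then fixed. Let $Y$ be all the answers and $O$ the sequence of oracle replies. Entropies are in bits.

Theorem 1 of Polyanskiy and Wu (2018) concerns independent uniform signs on a fixed graph, whose edge products are observed through independent symmetric noise of correlation $\theta$. It bounds the information about one sign, given by all edge observations together with the signs in a set $S$. The bound is the probability that this vertex is connected to $S$ when each edge is kept independently with probability $\theta^2$.

Here $\theta^2=q$. The cluster of a worker is dominated by a branching process whose mean offspring over two steps, after the first step, is $(m-1)(r-1)q^2\le1$. Since $q<1$, this process dies out. So the cluster reaches distance $2h$ with probability at most some $\varepsilon_h\to0$, uniformly in $\mathcal G$.

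Color the workers with $K_h$ colors, where $K_h$ depends only on $m,r,h$, so that workers of the same color are at distance at least $2h$. Given $Y$, the possible sequences $O$ form a prefix-free code, so $H(O\mid Y)\le\mathbb E|\Gamma|$. For each color class $S$,

$$\begin{aligned}\sum_{i\in S}H(\sigma_i\mid Y,O)&\ge H(\sigma_S\mid Y)-\mathbb E|\Gamma|\\&\ge\sum_{i\in S}H(\sigma_i\mid\sigma_{S\setminus i},Y)-\mathbb E|\Gamma|\ \ge\ |S|(1-\varepsilon_h)-\mathbb E|\Gamma| .\end{aligned}$$

Pinsker's inequality gives $1-H(\sigma_i\mid Y,O)\ge\mathbb Ez_i^2/2$. Sum over the classes, average over the coins, and apply (4):

$$\frac{n\Delta^2}{8\Pi^2}\le n\varepsilon_h+K_h\,\mathbb E|\Gamma| .$$

Choosing $h$ with $\varepsilon_h\le\Delta^2/(16\Pi^2)$ completes the proof. ∎
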